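\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fast}{\rightsquigarrow}
\newcommand{\qed}{\hfill$\blacksquare$}
\begin{document}

\begin{center}
{\sc\Large A Short Proof of the PCA-Kernel Equivalence}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Biau and Mas showed that a kernel estimate computed on the first $D$ empirical principal components is asymptotically equivalent to the one computed on the true components. We give a short and self-contained proof of this result, and of the theorem on PCA projectors behind it. Parseval's identity compares the two projectors, and one pointwise bound on the kernel then removes the dependence between the projected observations. Two of the original statements need correction, as we show by counterexamples. The projector theorem requires a moment condition, and the mean square rate requires an extra term when the kernel has a jump. For continuous kernels, we obtain the announced rate without its logarithmic factor.
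\end{abstract}

\section{Introduction}

Kernel smoothers need many observations near the point of interest, and high-dimensional samples rarely supply them. It is therefore customary to run a Principal Component Analysis (PCA) first and to smooth in the span of the leading components. Since this span is computed from the whole sample, the projected observations are dependent, and the usual theory no longer applies.

To fix notation, let $(\mathcal F,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be a real separable Hilbert space, and let $(\bX_i,Y_i)$, $i\geq1$, be independent copies of an $\mathcal F\times\mathbb R$-valued pair $(\bX,Y)$, with $\E\bX=0$ and $\E\|\bX\|^2<\infty$. Put
$$\Gamma=\E[\langle\bX,\cdot\rangle\bX]\quad\mbox{and}\quad\Gamma_n=\frac1n\sum_{i=1}^n\langle\bX_i,\cdot\rangle\bX_i,$$
and let $\Pi_D$ and $\hat\Pi_D$ be the orthogonal projectors on their $D$ leading eigenvectors. Given a point $\bx$, a kernel $K$ and a bandwidth $h_n$, set
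$$V_i=\frac{\|\Pi_D(\bx-\bX_i)\|}{h_n},\qquad S_n(\bx)=\sum_{i=1}^nK(V_i),\qquad Z_n(\bx)=\sum_{i=1}^nY_iK(V_i),$$
and define $\hat V_i$, $\hat S_n(\bx)$ and $\hat Z_n(\bx)$ likewise with $\hat\Pi_D$. The PCA-kernel estimate is $\hat r_n^D=\hat Z_n/\hat S_n$, and the pseudo-estimate is $r_n^D=Z_n/S_n$, with $0/0=0$. Both aim at $r^D(\bx)=\E[Y\,|\,\Pi_D\bX=\Pi_D\bx]$.

The main result of Biau and Mas \cite{BM} is that the hats may be removed asymptotically. It consists of their Propositions 3.1 and 4.1 and Corollary 4.1, and rests on their Theorem 2.1 about $\hat\Pi_D-\Pi_D$. (We refer throughout to the arXiv version, and keep these four numbers.) Related comparisons have been made by Delaigle and Hall \cite{DH} for the density of a single score, and by Bongiorno and Goia \cite{BG} for smooth joint densities and Lipschitz kernels. Forzani et al.\ \cite{FRS} treat regression in finite dimension, with twice differentiable kernels and convergence in probability or in law. The setting of \cite{BM} allows a discontinuous kernel and requires no density, and there we know of no proof but the original one. It goes through eight lemmas, Cauchy integrals of resolvents, fourth moment bounds, and separate arguments for almost sure and mean square convergence.

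The present proof has three short lemmas and quotes no perturbation or concentration inequality. We bound $|K(\hat V_i)-K(V_i)|$ by $\varphi_t(V_i)$, where $\varphi_t$ is a function with small integral which depends neither on the sample nor on $n$. One law of large numbers then yields all the equivalences, in both modes of convergence. Bracketing of this kind is a standard device, and a shell around the jump of $K$ is already used in \cite{BM}. The saving comes from keeping its width fixed, so that nothing has to be tuned. The same bound, with two observations left out, gives the rate.

Two statements of \cite{BM} are false as printed, and we prove corrected versions.
\begin{itemize}
\item Their Theorem 2.1 is stated under $\E\|\bX\|^2<\infty$ alone. We add the moment condition required by the Bernstein inequality used in its proof. This costs nothing in the kernel results, where $\bX$ is assumed bounded.
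\item The rate $\log(nh_n^2)/(nh_n^2)$ of their Corollary 4.1 can fail for the naive kernel. Under the original assumptions, we prove a bound which is better than this rate when $K(1)=0$ and accounts for the jump when $K(1)>0$.
\end{itemize}
The five asymptotic equivalences are proved with no added assumption. Section 2 deals with the projectors, Section 3 with the kernel sums and Section 4 with regression. Section 5 contains the proofs of the lemmas, followed by the two counterexamples, which are not needed for the proof.

\section{Asymptotics for the empirical projector}

Let $\lambda_1\geq\lambda_2\geq\cdots$ and $\hat\lambda_1\geq\hat\lambda_2\geq\cdots$ be the eigenvalues of $\Gamma$ and $\Gamma_n$, with eigenvectors $\be_j$ and $\hat\be_j$. Ties are broken by a fixed measurable rule. The dimension $D$ is fixed, and our only assumption on the spectrum is
$$\delta_D=\frac{\lambda_D-\lambda_{D+1}}2>0.$$
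We write $\|\cdot\|_\infty\leq\|\cdot\|_2$ for the operator and Hilbert-Schmidt norms. The letters $c$ and $C$ denote positive constants independent of $n$, not necessarily the same at each occurrence.

\begin{lem}\label{gap}
One has $\|\hat\Pi_D-\Pi_D\|_2\leq\|\Gamma_n-\Gamma\|_2/\delta_D$.
\end{lem}

\begin{lem}\label{bern}
Let $\xi,\xi_1,\ldots,\xi_n$ be independent, identically distributed and centered random variables in a separable Hilbert space. If $\E[\|\xi\|^2e^{b\|\xi\|}]\leq\sigma^2$ for some $b,\sigma>0$, then, for $0<u\leq b\sigma^2$,
$$\P\Big(\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|\geq u\Big)\leq2\exp\Big(-\frac{nu^2}{2\sigma^2}\Big).$$
\end{lem}

Both inequalities are known. The first is of Davis-Kahan type \cite{DK,ZB,YWS}. The shortest derivation we know of, with the same constant, combines the variational characterization of $\hat\Pi_D$ with a curvature inequality for the reconstruction error (Vu and Lei \cite{VL}, Reiss and Wahl \cite{RW}). We read it directly from the expansion in two eigenbases used by Hoffman and Wielandt \cite{HW}. The second follows from an inequality of Pinelis and Sakhanenko \cite{PS} (see also \cite{P}, Theorem 3.1), which we prove by the classical expansion of even moments.

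\begin{theo}\label{T1}
Assume that $\E\exp(a\|\bX\|^2)<\infty$ for some $a>0$, as is the case when $\bX$ is bounded or Gaussian. Then:
\begin{itemize}
\item[$(i)$] There is $c>0$ such that, for all $n\geq1$ and $\varepsilon>0$,
$$\P\big(\|\hat\Pi_D-\Pi_D\|_\infty\geq\varepsilon\big)\leq2\exp(-cn\varepsilon^2).$$
\item[$(ii)$] $\|\hat\Pi_D-\Pi_D\|_\infty=\cO\big(\sqrt{(\log n)/n}\,\big)$ a.s.
\item[$(iii)$] $\E\|\hat\Pi_D-\Pi_D\|_\infty^2=\cO(1/n)$.
\end{itemize}
\end{theo}

{\bf Proof of Theorem \ref{T1}}\quad Since $-I\leq\hat\Pi_D-\Pi_D\leq I$, we may assume $\varepsilon\leq1$. The operator $\Gamma_n-\Gamma$ is the average of the centered Hilbert-Schmidt operators
\begin{equation}\label{xi}
\xi_i=\langle\bX_i,\cdot\rangle\bX_i-\Gamma,\qquad\|\xi_i\|_2\leq\|\bX_i\|^2+\|\Gamma\|_2.
\end{equation}
Apply Lemma \ref{bern} with $b=a/2$, a large enough $\sigma^2\geq\delta_D/b$, and $u=\delta_D\varepsilon$. By Lemma \ref{gap}, this gives $(i)$. Assertion $(ii)$ follows by the Borel-Cantelli lemma with $\varepsilon^2=2\log n/(cn)$, and $(iii)$ by integrating $(i)$.\qed

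For $(iii)$ it is enough that $\E\|\bX\|^4<\infty$, by Lemma \ref{gap} and the identity $\E\|\Gamma_n-\Gamma\|_2^2=\E\|\xi_1\|_2^2/n$. With a second moment only, all three assertions may fail (Section \ref{counter}).

\section{Equivalence of the kernel sums}

From now on $D>2$ and the point $\bx$ is fixed. Let $F(h)=\P(\|\Pi_D(\bx-\bX)\|\leq h)$. We suppose that $F(h)>0$ for all $h>0$, which is true for almost all $\bx$ under the distribution $\mu$ of $\bX$. The following assumptions, taken from \cite{BM}, are in force in Sections 3 and 4.

\begin{itemize}
\item[$(\mathbf K)$] $K$ is nonnegative, has support $[0,1]$, and is of class $\mathcal C^1$ on $[0,1]$.
\item[$(\mathbf R)$] For all $v>0$, $F(sv)/F(s)\to v^D$ as $s\downarrow0$.
\item[$(\mathbf B)$] $\bX$ has bounded support, so that $\|\bx-\bX\|\leq M$ a.s.\ for some $M$.
\item[$(\mathbf H)$] $h_n\downarrow0$ and $m_n/\log n\to\infty$, where $m_n=nF(h_n)$.
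\end{itemize}

Inequalities below are meant for $n$ large enough. For random variables $U_n$ and a real number $u$, write $U_n\fast u$ if
$$\P(|U_n-u|>\varepsilon)=\cO(n^{-q})\quad\mbox{for all }\varepsilon>0\mbox{ and }q>0.$$
This implies $U_n\to u$ a.s., by the Borel-Cantelli lemma. If $|U_n|\leq Cn$, it also implies $U_n\to u$ in $L_2$, because $\E[U_n-u]^2\leq\varepsilon^2+Cn^2\,\P(|U_n-u|>\varepsilon)$.

The next lemma is a law of large numbers for independent terms. In this section we use it with $Y\equiv1$, so that $r^D\equiv1$.

\begin{lem}\label{lln}
Let $\varphi$ be a bounded function on $[0,\infty)$ which vanishes outside $[0,2]$ and has finitely many discontinuities. If $Y$ is bounded and $r^D$ is continuous at $\bx$, then
$$\frac1{m_n}\sum_{i=1}^nY_i\varphi(V_i)\fast r^D(\bx)J(\varphi),\quad\mbox{where }J(\varphi)=D\int_0^2\varphi(v)v^{D-1}\,{\rm d}v.$$
\end{lem}

The effect of estimating the projector is measured by
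$$W_n=\frac1{m_n}\sum_{i=1}^nd_i,\qquad d_i=|K(\hat V_i)-K(V_i)|.$$

\begin{pro}\label{P1}
One has $W_n\fast0$. Consequently,
$$\hat S_n(\bx)\sim S_n(\bx)\quad\mbox{a.s.}\qquad\mbox{and}\qquad\E\hat S_n^2(\bx)\sim\E S_n^2(\bx).$$
\end{pro}

{\bf Proof of Proposition \ref{P1}}\quad For every $i\leq n$,
$$|\hat V_i-V_i|\leq T_n:=M\|\hat\Pi_D-\Pi_D\|_\infty/h_n.$$
As $D>2$, assumption $(\mathbf R)$ gives $F(s/2)\leq F(s)/4$ for small $s$. By iteration and monotonicity, $F(h)=\cO(h^2)$. Hence $nh_n^2/\log n\to\infty$, and $T_n\fast0$ by Theorem \ref{T1}$\,(i)$.

The function $K-K(1)\mathbf 1_{[0,1]}$ is Lipschitz on $[0,\infty)$, with constant $L$ say, and vanishes on $[1,\infty)$. Therefore, for $0<t\leq1$,
\begin{equation}\label{key}
T_n\leq t\quad\Longrightarrow\quad d_i\leq\varphi_t(V_i)\ \mbox{ for all }i\leq n,
\end{equation}
where
$$\varphi_t=Lt\,\mathbf 1_{[0,2]}+K(1)\,\mathbf 1_{[1-t,1+t]}.$$
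Given $\varepsilon>0$, fix $t$ so small that $J(\varphi_t)<\varepsilon$. Then
$$\P(W_n>\varepsilon)\leq\P(T_n>t)+\P\Big(\frac1{m_n}\sum_{i=1}^n\varphi_t(V_i)>\varepsilon\Big),$$
and Lemma \ref{lln} shows that $W_n\fast0$.

The same lemma gives $S_n(\bx)/m_n\fast J(K)>0$. Since $|\hat S_n(\bx)-S_n(\bx)|\leq m_nW_n$, we also have $\hat S_n(\bx)/m_n\fast J(K)$. Both sequences are bounded by $Cn$, so both converge to $J(K)$ almost surely and in $L_2$.\qed

A rate for $W_n$ involves the mass lying near the jump of $K$, if there is one. Set
$$\kappa_n=\frac1{\sqrt n\,h_n}\quad\mbox{and}\quad\rho_n=K(1)\,\kappa_n\sup_{\kappa_n\leq t\leq1}\frac{\P(|V_1-1|\leq t)}{t\,F(h_n)}.$$
We have just seen that $\kappa_n\to0$. Note that $\rho_n=0$ when $K(1)=0$.

\begin{pro}\label{P2}
One has $\E W_n^2=\cO(\kappa_n^2+\rho_n^2+\rho_n/m_n)$.
\end{pro}

{\bf Proof of Proposition \ref{P2}}\quad Put $\varphi_t=\varphi_1$ for $t>1$. Since $F(2h_n)\leq CF(h_n)$, the definition of $\rho_n$ gives
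\begin{equation}\label{mom}
\E\varphi_t^k(V_1)\leq CF(h_n)\big(t^k+t\rho_n/\kappa_n\big),\qquad t\geq\kappa_n,\quad k=1,2.
\end{equation}
Fix two indices $i$ and $j$, possibly equal. With $\xi_l$ as in (\ref{xi}) and $B$ a constant bound on $\|\xi_l\|_2$, let
$$\tau=\kappa_n+\frac M{\delta_Dnh_n}\Big(2B+\Big\|\sum_{l\leq n,\ l\notin\{i,j\}}\xi_l\Big\|_2\Big).$$
Then $\tau$ is independent of $(\bX_i,\bX_j)$, and $\E\tau^2\leq C\kappa_n^2$ by orthogonality of the $\xi_l$. Moreover $T_n\leq\tau$ by Lemma \ref{gap}, so (\ref{key}) gives $d_id_j\leq\varphi_\tau(V_i)\varphi_\tau(V_j)$ on $\{T_n\leq1\}$. Conditioning on $\tau$ and using (\ref{mom}), we get
$$\E\big[d_id_j\mathbf 1_{\{T_n\leq1\}}\big]\leq
\begin{cases}
CF^2(h_n)(\kappa_n+\rho_n)^2&\mbox{if }i\neq j,\\
CF(h_n)(\kappa_n^2+\rho_n)&\mbox{if }i=j.
\end{cases}$$
Sum over $i$ and $j$ and divide by $m_n^2$. The event $\{T_n>1\}$ adds at most $Cn^2\,\P(T_n>1)=\cO(1/n)=\cO(\kappa_n^2)$.\qed

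If $\Pi_D\bX$ has a density, then $m_n=\cO(nh_n^D)$ for $\mu$-almost all $\bx$. The bound of Proposition \ref{P2} then holds for the mean square distance between the density estimates $\hat S_n(\bx)/(nh_n^D)$ and $S_n(\bx)/(nh_n^D)$.

\section{Application to regression}

Regression needs no new estimate. The Lipschitz condition placed on $r^D$ in \cite{BM} can be weakened to continuity.

\begin{pro}\label{P3}
Assume that $Y$ is bounded, that $r^D$ is continuous at $\bx$ and that $r^D(\bx)\neq0$. Then
$$\hat Z_n(\bx)\sim Z_n(\bx)\quad\mbox{a.s.}\qquad\mbox{and}\qquad\E\hat Z_n^2(\bx)\sim\E Z_n^2(\bx).$$
\end{pro}

{\bf Proof of Proposition \ref{P3}}\quad By Lemma \ref{lln}, $Z_n(\bx)/m_n\fast r^D(\bx)J(K)\neq0$. The same is true of $\hat Z_n(\bx)/m_n$, since $|\hat Z_n(\bx)-Z_n(\bx)|\leq Cm_nW_n$. Both sequences are bounded by $Cn$, so they converge almost surely and in $L_2$.\qed

\begin{cor}\label{C1}
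Under the assumptions of Proposition \ref{P3}, $\hat r_n^D(\bx)\sim r_n^D(\bx)$ a.s., and
$$\E\big[\hat r_n^D(\bx)-r_n^D(\bx)\big]^2=\cO\Big(\frac1{nh_n^2}+\rho_n^2+\frac{\rho_n}{nF(h_n)}\Big).$$
If $K(1)=0$, this is $\cO(1/(nh_n^2))$. If $K(1)>0$ and $\Pi_D\bX$ has a bounded density, then, for $\mu$-almost all $\bx$, it is
\begin{equation}\label{jump}
\cO\Big(\frac1{nh_n^2}+\frac1{n^{3/2}h_n^{D+1}}\Big).
\end{equation}
\end{cor}

{\bf Proof of Corollary \ref{C1}}\quad The equivalence is the quotient of those in Propositions \ref{P3} and \ref{P1}. For the rate, we omit $\bx$ and write
$$S_n\,(\hat r_n^D-r_n^D)=(\hat Z_n-Z_n)-\hat r_n^D\,(\hat S_n-S_n).$$
Both estimates are bounded, because $Y$ is. Hence $|\hat r_n^D-r_n^D|\leq CW_n$ on the event $\{S_n\geq J(K)m_n/2\}$, whose complement has probability $\cO(1/n)$. Proposition \ref{P2} gives the general bound.

With a bounded density, $\P(|V_1-1|\leq t)\leq Cth_n^D$ for $t\leq1$. Also $F(h_n)\geq ch_n^D$ for $\mu$-almost all $\bx$, by Lebesgue's differentiation theorem. Thus $\rho_n=\cO(\kappa_n)$, and (\ref{jump}) follows.\qed

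Let us compare this with the rate $\log(nh_n^2)/(nh_n^2)$ announced in \cite{BM}. When $K(1)=0$, that rate holds and the logarithm is superfluous. The bound (\ref{jump}) implies it whenever $\sqrt n\,h_n^{D-1}\log(nh_n^2)$ stays bounded away from zero. For every other bandwidth sequence, it fails in the example of Section \ref{counter}, where the second term of (\ref{jump}) is attained.

The statistical conclusion of \cite{BM} holds in both cases of the corollary, since $D>2$ and $\kappa_n\to0$ make both bounds $o(1/(nh_n^D))$. For $h_n\asymp n^{-1/(2p+D)}$, the cost of estimating $\Pi_D$ is thus negligible compared with $n^{-2p/(2p+D)}$, the optimal rate for $p$ times differentiable regression functions (Stone \cite{Stone}).

\section{Proofs}

\subsection{Proof of Lemma \ref{gap}}

Complete $(\hat\be_i)_{i\leq D}$ and $(\be_j)_{j\leq D}$ into orthonormal bases of eigenvectors of $\Gamma_n$ and $\Gamma$, and let $a_{ij}=\langle\hat\be_i,\be_j\rangle^2$. Each row and each column of $(a_{ij})$ sums to $1$. The two blocks $\{i\leq D<j\}$ and $\{j\leq D<i\}$ therefore have the same sum $s=D-\sum_{i,j\leq D}a_{ij}$. Parseval's identity $\|A\|_2^2=\sum_{i,j}\langle\hat\be_i,A\be_j\rangle^2$ gives
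$$\|\hat\Pi_D-\Pi_D\|_2^2=2s$$
and, keeping only these two blocks,
$$\|\Gamma_n-\Gamma\|_2^2=\sum_{i,j}(\hat\lambda_i-\lambda_j)^2a_{ij}\geq s\,(\hat\lambda_D-\lambda_{D+1})_+^2+s\,(\lambda_D-\hat\lambda_D)_+^2.$$
The two numbers in parentheses add up to $2\delta_D$, so the right-hand side is at least $2s\delta_D^2$.\qed

\subsection{Proof of Lemma \ref{bern}}

Let $\Sigma=\xi_1+\cdots+\xi_n$, and expand
$$\|\Sigma\|^{2k}=\sum_{i_1,\ldots,i_{2k}}\langle\xi_{i_1},\xi_{i_2}\rangle\cdots\langle\xi_{i_{2k-1}},\xi_{i_{2k}}\rangle.$$
A term in which some index occurs exactly once has mean zero. A term in which each index $i$ occurs $k_i$ times has mean at most $\prod_i\E\|\xi\|^{k_i}$, and there are $(2k)!/\prod_ik_i!$ such terms. Hence, for $0<t\leq b$,
$$\E\cosh(t\|\Sigma\|)\leq\sum_{k_1,\ldots,k_n\neq1}\ \prod_{i=1}^n\frac{t^{k_i}\E\|\xi\|^{k_i}}{k_i!}=\Big(\E\big[e^{t\|\xi\|}-t\|\xi\|\big]\Big)^n\leq e^{nt^2\sigma^2/2},$$
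because $e^y-y\leq1+y^2e^y/2$ for $y\geq0$. Markov's inequality gives $\P(\|\Sigma\|\geq nu)\leq2\exp(-ntu+nt^2\sigma^2/2)$. Take $t=u/\sigma^2$.\qed

\subsection{Proof of Lemma \ref{lln}}

Assumption $(\mathbf R)$ says that $\P(V_1\leq v)/F(h_n)\to v^D$. Thus the law of $V_1$, restricted to $[0,2]$ and divided by $F(h_n)$, converges weakly to $Dv^{D-1}{\rm d}v$. Moreover, $r^D(\bX_1)=r^D(\bx)+o(1)$ uniformly on $\{V_1\leq2\}$. It follows that
$$\frac{\E[Y_1\varphi(V_1)]}{F(h_n)}=\frac{\E[r^D(\bX_1)\varphi(V_1)]}{F(h_n)}\to r^D(\bx)J(\varphi).$$
The variables $Y_i\varphi(V_i)$ are uniformly bounded and have variance $\cO(F(h_n))$. After centering, Lemma \ref{bern} applies with $b=1$, $\sigma^2=CF(h_n)$ and $u=\varepsilon F(h_n)$, for $\varepsilon\leq1\leq C$. So $m_n^{-1}\sum_iY_i\varphi(V_i)$ differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-c\varepsilon^2m_n)$. By $(\mathbf H)$, this is $\cO(n^{-q})$ for every $q$.\qed

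\subsection{Two counterexamples}\label{counter}

{\bf A second moment is not enough in Theorem \ref{T1}.}\quad Take $\mathcal F=\mathbb R^2$, $D=1$ and $\bX=R\,(2\zeta,\zeta')$. Here $R,\zeta,\zeta'$ are independent, $\zeta$ and $\zeta'$ are uniform signs, and $\P(R>t)=t^{-3}$ for $t\geq1$. Then $\Gamma={\rm diag}(12,3)$. The off-diagonal entry $g_n$ of $\Gamma_n$ is an average of copies of $2R^2\zeta\zeta'$, so $n^{1/3}g_n$ converges in law to a nondegenerate symmetric stable variable of index $3/2$. From $\Gamma_n=\hat\lambda_2I+(\hat\lambda_1-\hat\lambda_2)\hat\Pi_1$ we get
$$|g_n|\leq{\rm tr}(\Gamma_n)\,\|\hat\Pi_1-\Pi_1\|_\infty,$$
and ${\rm tr}(\Gamma_n)\to15$ a.s. Hence $n^{2/5}\|\hat\Pi_1-\Pi_1\|_\infty\to\infty$ in probability, which contradicts each of $(i)$, $(ii)$ and $(iii)$.

{\bf The second term in (\ref{jump}) is necessary.}\quad Take $\mathcal F=\mathbb R^D\times\mathbb R$, $K=\mathbf 1_{[0,1]}$, $\bX=(\mathbf U,\zeta)$ and $Y=2+\zeta'$. Here $\mathbf U,\zeta,\zeta'$ are independent, $\zeta$ and $\zeta'$ are uniform signs, and $\mathbf U$ is uniform on a centered box, with coordinate variances $\lambda_1>\cdots>\lambda_D>1=\lambda_{D+1}$. Let $\bx$ have last coordinate $\pm1$ and let $\Pi_D\bx$ be interior to the box, as is the case for $\mu$-almost all $\bx$. Then $r^D\equiv2$ and $F(h)=ch^D$ for small $h$. All the assumptions of Corollary 4.1 in \cite{BM} hold as soon as $(\mathbf H)$ does. We claim that
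\begin{equation}\label{lower}
\E\big[\hat r_n^D(\bx)-r_n^D(\bx)\big]^2\geq c\,\frac{\kappa_n}{m_n}\asymp\frac1{n^{3/2}h_n^{D+1}}.
\end{equation}

Given the $\bX_i$, the variance of $\hat r_n^D(\bx)-r_n^D(\bx)$ is $\sum_i\big(K(\hat V_i)/\hat S_n-K(V_i)/S_n\big)^2$. This is at least $\sum_id_i/(4m_n^2)$ when $S_n,\hat S_n\leq2m_n$, an event which fails with probability $\cO(n^{-q})$ for every $q$. It is thus enough to show that $\P(d_1=1)\geq c\kappa_nF(h_n)$.

Write $\bx-\bX_1=(\mathbf u,z)$. The event $\{|z|=2,\ 1-\kappa_n\leq V_1\leq1\}$ has probability at least $\kappa_nF(h_n)/2$. Condition on a value of $\bX_1$ in this event. The estimates below are uniform in that value, since $\bX_1$ contributes $\cO(1/n)$ to $\Gamma_n$. Choose the sign of $\hat\be_{D+1}$ so that $\hat\be_{D+1}=(\mathbf w,\sqrt{1-\|\mathbf w\|^2})$. By Lemma \ref{gap}, $\|\mathbf w\|=\cO_\P(n^{-1/2})$, and so $\hat\lambda_{D+1}=\langle\Gamma_n\hat\be_{D+1},\hat\be_{D+1}\rangle\to1$ in probability. The first $D$ coordinates of the identity $(\hat\lambda_{D+1}I-\Gamma)\hat\be_{D+1}=(\Gamma_n-\Gamma)\hat\be_{D+1}$ read
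$$(\hat\lambda_{D+1}-\lambda_j)\,w_j=\frac1n\sum_{i=1}^nU_{ij}\zeta_i+\cO_\P(1/n).$$
By the central limit theorem, $\sqrt n\,\mathbf w$ has a nondegenerate Gaussian limit. Next, $\hat\Pi_D=I-\langle\hat\be_{D+1},\cdot\rangle\hat\be_{D+1}$ gives
$$\hat V_1^2=V_1^2-2\kappa_n\big\langle z\mathbf u/h_n,\sqrt n\,\mathbf w\big\rangle+\cO_\P(\kappa_n^2).$$
The vector $z\mathbf u/h_n$ has norm between $1$ and $2$, so the inner product is below $-2$ with probability bounded away from zero. Since $V_1^2\geq1-2\kappa_n$, we get $\hat V_1>1$, and hence $d_1=1$, with conditional probability at least $c$. This proves (\ref{lower}).

For instance, with $D=5$ and $h_n=n^{-1/7}$, the mean square distance is of exact order $n^{-9/14}$, whereas the rate in \cite{BM} is $n^{-10/14}\log n$. The discrepancy arises in the proof of their Lemma 5.5, where the second moment of the number of observations in a thin shell is bounded by a multiple of its squared mean, omitting the variance.

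\end{document}
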